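# Random-Label Exploration: the oracle complexity of nonparametric contextual bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bibaut, Chambaz and van der Laan (2020) obtain regret $\widetilde O(\sqrt T)$ against convex policy classes with supremum-norm entropy $O(\epsilon^{-p})$, $p\in(0,1)$, using $\widetilde O(T^3)$ calls to constrained optimization oracles. We determine how many calls to an ordinary cost-sensitive classification oracle this problem requires. With $Q$ calls, the best regret that can be guaranteed with high probability is, up to logarithmic factors,
$$\sqrt T+T^{2/3}Q^{-\frac{2-p}{3p}}.$$
Hence $T^{p/(4-2p)}$ calls are necessary and sufficient for optimal regret. This is polynomially fewer than the $\sqrt T$ calls known for finite classes. The lower bound holds for every algorithm that accesses the class through the oracle. The matching algorithm explores with policies fitted to Gaussian noise.

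## 1 Introduction

A contextual bandit learner repeatedly sees a context, picks one of $K$ actions, and observes the reward of that action alone. Its regret compares its total reward with that of the best policy in a class $\mathcal F$. A large class cannot be enumerated, so the learner reaches it through an optimization oracle. Each call amounts to fitting a classifier, and the number of calls is the usual measure of cost.

Bibaut, Chambaz and van der Laan (2020) gave the first oracle-efficient algorithm with optimal regret for a nonparametric class. Their Generalized Policy Elimination (GPE) has regret $\widetilde O(\sqrt T)$ when $\mathcal F$ is convex and has entropy $O(\epsilon^{-p})$ with $p<1$. (Their regret theorem names only the entropy condition. Convexity is used in their Proposition 1 and in their ellipsoid method.)

The regret exponent cannot be improved, and it is the same for all $p<1$. We show that the number of calls can be improved a great deal, and that its optimal exponent depends on $p$.

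| Method | Policy class | Oracle | Calls for $\widetilde O(\sqrt T)$ regret, up to logarithms |
|---|---|---|---|
| Agarwal et al. (2014) | finite | classification | $T^{1/2}$ |
| GPE | convex, exponent $p<1$ | constrained classification and least squares | $T^3$ |
| This paper | convex, exponent $p<1$ | classification | $T^{p/(4-2p)}$, which is optimal |

### 1.1 Previous work

**Oracle-efficient algorithms.** Dudík et al. (2011) reached optimal regret for finite classes with polynomially many calls. Agarwal et al. (2014) reduced the count to $\widetilde O(\sqrt{KT/\log|\mathcal F|})$ by coordinate descent on a logarithmic potential. Like GPE, both choose a design under which every good policy has a bounded importance sampling (IS) ratio. Given a correct model of the rewards, $O(\log T)$ regression calls suffice (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026). We assume no such model.

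**Lower bounds on oracle use.** Agarwal et al. (2014) bound from below the support size of solutions to their own design problem. Hazan and Koren (2016) and Attias et al. (2026) prove oracle lower bounds for adversarial learning with full information. The sparsity of a linear oracle's answers, which we exploit, also underlies the lower bounds for Frank–Wolfe methods (Jaggi, 2013).

**Related techniques.** Optimizing random linear objectives is familiar from Kalai and Vempala (2005), and Wagenmaker et al. (2021) use Gaussian widths as design criteria. Li and Siegel (2024) bound the error of greedy algorithms by the entropy of a convex hull; our Lemma 4 is a pointwise relative of their argument. Using hypercontractivity on the maximizer of a Gaussian process is an idea from the theory of superconcentration (Chatterjee, 2014). The quadratically penalized martingale in Lemma 2 follows Rakhlin and Sridharan (2014).

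### 1.2 Our contributions

**Primary contribution.** We find the trade-off between regret and classification calls for the classes that GPE was designed for. Theorem 1 is the upper bound and Theorem 3 is the lower bound. The lower bound also covers GPE's linearly constrained classification oracle, when a call with $q$ constraints counts as $q+1$ calls.

**Comparison to previous work.** Solving GPE's design problem faster would not give the optimal count. Its IS ratio condition alone can require $T^{p/2}$ unconstrained calls (Section 4.2), and $p/2>p/(4-2p)$. Our algorithm leaves some context-action pairs poorly covered, and makes sure that the class has small Gaussian width on them.

**Secondary contribution.** The analysis rests on a maximal inequality for Gaussian optimizers over nested sets of coordinates (Lemma 2).

### 1.3 Setting

Contexts $W_t\in\mathcal W=[0,1]^d$ are i.i.d. The learner picks $A_t\in[K]$, $K\ge2$, and receives $Y_t\in\{0,1\}$, drawn from a fixed conditional law given $(A_t,W_t)$. Let $\mathcal X=[K]\times\mathcal W$. Let $\nu$ be the law on $\mathcal X$ of a context paired with an independent uniform action.

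A policy is a measurable $f:\mathcal X\to[0,1]$ with $\sum_a f(a,w)=1$. Its value $\mathcal V(f)$ is its expected reward. With $f^*$ a maximizer of $\mathcal V$ over $\mathcal F$, the regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\mathcal V(f^*)-Y_t\big).$$
We write $\mathcal N(\epsilon,\mathcal F)$ for the covering number in supremum norm.

**Assumption 1.** $\mathcal F$ is convex and closed in supremum norm. For some $c>0$ and $p\in(0,1)$, we have $\log\mathcal N(\epsilon,\mathcal F)\le c\epsilon^{-p}$ for all $\epsilon>0$.

A *linear form* is a finite sum $\Lambda(f)=\sum_i\lambda_if(x_i)$ with $x_i\in\mathcal X$. We put $|\Lambda|=\sum_i|\lambda_i|$.

**Definition 1 (Classification oracles).** Given a linear form, the *classification oracle* returns a maximizer over $\mathcal F$. The *constrained classification oracle* also accepts constraints $\Lambda_i(f)\le b_i$, $i\in[q]$, and returns a constrained maximizer or reports infeasibility. Answers are measurable functions of the query.

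Policies sum to one, so these oracles are equivalent to minimizing nonnegative costs. The second is the oracle called LCCSCO by Bibaut et al.

The learner knows $T,K,c,p$. It accesses $\mathcal F$ only through the oracle, and may evaluate returned policies anywhere for free. The letter $C$ denotes constants that depend only on $K,c,p$.

## 2 Random-Label Exploration

The algorithm works in phases of increasing accuracy. In each phase it builds an exploration policy $g$ from the near-optimal policies. Rewards on pairs where $g$ is large are learned by playing $g$, which costs little. Rewards on the remaining set $S$ are learned by uniform exploration, which is expensive. The number of uniform rounds needed is governed by the Gaussian width of the class on $S$.

**Algorithm 1 (Random-Label Exploration).** The inputs are $T$, $\alpha\in(0,1)$ and $M\ge1$. Set
$$L=\log(8T/\alpha),\qquad \eta_*=L^2\max\Big\{T^{-1/2},\,T^{-1/3}M^{-\frac{2-p}{3p}}\Big\},\qquad \widehat{\mathcal V}_0=0.$$
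For $e=0,1,\dots$, until $T$ rounds have been played:

1. Put $\eta=\eta_e=2^{-e}$. Obtain a maximizer $\widehat f_e$ of $\widehat{\mathcal V}_e$, and let $\mathcal G_e=\{f\in\mathcal F:\widehat{\mathcal V}_e(f)\ge\widehat{\mathcal V}_e(\widehat f_e)-\eta\}$. If $\eta\le\eta_*$, play $\widehat f_e$ in all remaining rounds.
2. Put $\delta=\max\{M^{-1/p},\eta^{1/(2-p)}\}$. Play $\widehat f_e$ for $N=\lceil\delta^{-2}\rceil$ rounds. Pair each observed context with an independent uniform action, which is not played. This gives a *pool* $x_1,\dots,x_N$.
3. Run Algorithm 2 on $\mathcal G_e$ to get $g$. Put $S=\{x\in\mathcal X:g(x)\le\delta/4\}$.
4. Play uniformly for $n=\lceil C_1L^4\delta^{2-p}\eta^{-2}\rceil$ rounds, then play $g$ for $n'=\lceil C_1L^2\eta^{-2}\rceil$ rounds. Here $C_1$ is a large constant.
5. With $X_t=(A_t,W_t)$, define
$$\widehat{\mathcal V}_{e+1}(f)=\frac Kn\sum_{\text{uniform rounds}}Y_tf(X_t)1_S(X_t)+\frac1{n'}\sum_{g\text{ rounds}}Y_t\frac{f(X_t)}{g(X_t)}1_{S^c}(X_t).$$

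### 2.1 Regret analysis

**Theorem 1 (High probability regret bound).** Under Assumption 1, Algorithm 1 makes at most $CL^2(M+L)$ calls to the unconstrained classification oracle. With probability at least $1-\alpha$,
$$\mathrm{Reg}_T\le CL^2\Big(\sqrt T+T^{2/3}M^{-\frac{2-p}{3p}}\Big).$$

The proof is in Appendix D. Given Theorem 2 below, it is an induction showing that $\mathcal G_e$ consists of policies with suboptimality at most $2\eta_e$.

### 2.2 The exploration policy search step

Let $\mathcal F_0=\{\theta f:\theta\in[0,1],f\in\mathcal F\}$. This class is convex and contains $0$. Fix $c_0=c_0(c,p)$ such that $\log\mathcal N(\epsilon,\mathcal F_0)\le c_0\epsilon^{-p}$ for all $\epsilon>0$, with the centers of the cover in $\mathcal F_0$.

Let $\widehat\nu$ be the empirical law of the pool. For $\xi\in\mathbb R^N$, write
$$Z_\xi(u)=N^{-1/2}\sum_{i=1}^N\xi_iu(x_i).$$

**Algorithm 2 (Exploration policy search).** The inputs are $\mathcal G,\delta,L$ and the pool. Set $k=\lceil128(3c_0\delta^{-p}+L)\rceil$ and $U_1=U_1'=0$. For $s=1,\dots,k$:

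1. *Random-label step.* Let $S_s=\{U_s\le k\delta\}$ and draw a fresh standard Gaussian vector $\xi^s$. Let $f_s$ maximize $Z_{\xi^s}(f1_{S_s})$ over $\mathcal G$. Put $U_{s+1}=U_s+f_s$.
2. *Coverage step.* Let $f_s'$ maximize $\widehat\nu\big(f/(\delta+U_s'/k)\big)$ over $\mathcal G$. Put $U'_{s+1}=U'_s+f'_s$.

Return $g=(U_{k+1}+U'_{k+1})/(2k)$.

Each maximization over $\mathcal G$ is done approximately, by the bisection of Lemma 3 with depth $j=\lceil\log_2(2\sqrt N/\delta)\rceil$. This uses only unconstrained calls.

The functional $\gamma_2$ below is equivalent to Gaussian width; see Appendix A.

**Theorem 2 (Guarantee of the search step).** Suppose Assumption 1 holds. Let $\mathcal G=\{f\in\mathcal F:\widehat{\mathcal V}(f)\ge\max_{\mathcal F}\widehat{\mathcal V}-\eta\}$ for a fixed linear form $\widehat{\mathcal V}$ and $\eta>0$. Let $\delta\in(0,1]$ and $L\ge\max\{1,\log(1/\delta)\}$. Let the pool consist of $N=\lceil\delta^{-2}\rceil$ independent draws from $\nu$.

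Then Algorithm 2 makes at most $CL(\delta^{-p}+L)$ calls and returns $g\in\mathcal G$. With probability at least $1-4e^{-L}$,
$$\sup_{f\in\mathcal G}\nu\Big(\frac f{\delta+g}\Big)\le CL,\tag{1}$$
$$\gamma_2(\mathcal G\cup\{0\},d_S)\le CL^{3/2}\delta^{1-p/2},\tag{2}$$
where $S=\{g\le\delta/4\}$ and $d_S(f,f')=\|(f-f')1_S\|_{L_2(\nu)}$.

The proof, in Appendix C, has three main ingredients.

1. A new policy can exceed the sum of its predecessors by $k\delta$ at some point only $O(\delta^{-p})$ times. Otherwise the scaled subset sums would form too large a packing of $\mathcal F_0$.
2. A pair leaves $S_s$ once it has received enough mass. So, averaged over steps, the fit to random labels has mean $\widetilde O(\delta)$ at each pair while that pair remains in $S_s$.
3. In a convex class of nonnegative functions, a fit with pointwise mean $\delta$ has correlation at most $\widetilde O(\delta^{1-p/2})$ with the noise. This remains true as the sets $S_s$ shrink.

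## 3 A matching lower bound

**Theorem 3 (Lower bound).** Fix $K\ge2$, $c>0$ and $p\in(0,1)$. There is $c'>0$ such that the following holds for all integers $T,B\ge1$. Consider any algorithm whose calls to the constrained classification oracle carry $q_1,q_2,\dots$ constraints, with $\sum_i(q_i+1)\le B$. There are a class satisfying Assumption 1, an oracle for it, and a data distribution such that, with probability at least $1/10$,
$$\mathrm{Reg}_T\ge c'\Big(\sqrt T+T^{2/3}B^{-\frac{2-p}{3p}}\Big).$$

The algorithm may be randomized, may play outside $\mathcal F$, and may compute without limit.

**The construction.** Cut $\mathcal W$ into many cells of equal volume, and give each cell a label in $\{0,\dots,m\}$. Let $\kappa(w)$ be the label of the cell containing $w$. Fix a height $h\in(0,1]$. For $\theta\in\mathbb R_+^m$ with $\sum_j\theta_j\le1$, and with the convention $\theta_0=0$, put
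$$f_\theta(1,w)=h\theta_{\kappa(w)},\qquad f_\theta(2,w)=1-h\theta_{\kappa(w)}.$$
Call this class $\mathcal F_{\kappa,h}$. Its oracle returns $f_\theta$ for the lexicographically smallest optimal $\theta$.

Action 1 will be costly on label 0 and slightly beneficial on at most one other label. The learner can test a label cheaply only after the oracle has shown where that label lies.

**Proposition 1.** There is an absolute constant $c_2>0$ with the following property. Let $m=8B$ and $h\in(0,1]$. For every algorithm as in Theorem 3, there are a labeling $\kappa$ and a data distribution such that the regret against $\mathcal F_{\kappa,h}$ is at least $c_2\big(\sqrt T+(T^2h^2/m)^{1/3}\big)$ with probability at least $1/10$.

Assumption 1 permits $h\asymp m^{1-1/p}$, which gives Theorem 3. Both proofs are in Appendix E. Taking $M\asymp Q/L^2$ in Theorem 1 and $B=Q$ in Theorem 3 yields the trade-off.

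**Corollary 1.** Fix $\alpha<1/10$ and let $Q\ge CL^3$. The smallest regret bound that holds with probability $1-\alpha$ for all instances satisfying Assumption 1, using $Q$ classification calls, is
$$\widetilde\Theta\Big(\sqrt T+T^{2/3}Q^{-\frac{2-p}{3p}}\Big).$$
In particular, regret $\widetilde O(\sqrt T)$ takes $\widetilde\Theta(T^{p/(4-2p)})$ calls.

## 4 Examples of policy classes

### 4.1 Smooth and additive policies

Consider the policies whose coordinates lie in a Hölder ball of order $r>d$. They satisfy Assumption 1 with $p=d/r$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So $\widetilde O(T^{d/(4r-2d)})$ calls give optimal regret.

Additive policies $f(a,w)=\sum_lh_{a,l}(w_l)$, with components in a Hölder ball of order 2, have $p=1/2$. For them, $\widetilde O(T^{1/6})$ calls suffice in any fixed dimension.

### 4.2 Bounded IS ratios cost more calls

Take $\mathcal F_{\kappa,h}$ with $h\asymp m^{1-1/p}$, and give each nonzero label probability $1/(2m)$. An unconstrained call returns $f_0$ or a vertex $f_{e_j}$. A mixture of fewer than $m$ answers therefore never plays action 1 on some label $j$.

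GPE adds uniform exploration at rate $T^{-1/2}$. The IS ratio of $f_{e_j}$ under the resulting design is at least of order $\sqrt T\,h/m\asymp\sqrt T\,m^{-1/p}$. Keeping all IS ratios bounded on all these classes thus takes $\Omega(T^{p/2})$ unconstrained calls.

### 4.3 Convexity is needed

The finite class $\{f_0,f_{e_1},\dots,f_{e_m}\}$ meets the entropy condition with $h\asymp(\log m)^{-1/p}$. It has the same optimal value and the same unconstrained oracle as $\mathcal F_{\kappa,h}$. By Proposition 1, optimal regret then needs $\widetilde\Omega(\sqrt T)$ calls, for every $p$.

## 5 Conclusion

For convex classes with entropy exponent $p<1$, the regret exponent is always $1/2$, while the exponent of the number of classification calls is $p/(4-2p)$.

We have not optimized the logarithmic factors or the dependence on $K$. Like the guarantee for GPE, our bounds concern regret with high probability; the lower bound makes no claim about expected regret, which can be negative. It does not cover least-squares oracles, and we have not shown it to be tight when calls carry polynomially many constraints.

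## A Notation and cited results

We write $\|\cdot\|_\nu$ and $\|\cdot\|_N$ for the norms of $L_2(\nu)$ and $L_2(\widehat\nu)$, and we put $\sigma=\delta^{1-p/2}$.

For a pseudometric space $(\mathcal H,d)$ and $i\in\{1,2\}$, let
$$\gamma_i(\mathcal H,d)=\inf\sup_{h\in\mathcal H}\sum_{l\ge0}2^{l/i}\operatorname{diam}A_l(h).$$
The infimum is over increasing sequences of partitions $\mathcal A_l$ with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, and $A_l(h)$ is the part containing $h$. We use the following results.

**(F1)** (Talagrand, 2014, Chapter 2.) We have $\gamma_i(\mathcal H,d)\le C\int_0^\infty(\log\mathcal N(\epsilon,\mathcal H,d))^{1/i}\,d\epsilon$. The functional $\gamma_i$ is monotone and homogeneous in $d$. Also $\gamma_2(\mathcal H,d+d')\le C\gamma_2(\mathcal H,d)+C\gamma_2(\mathcal H,d')$.

**(F2)** (Majorizing measures; Talagrand, 2014, Theorem 2.4.1.) The expected supremum of a centered Gaussian process is within absolute constant factors of $\gamma_2$ for its canonical pseudometric.

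**(F3)** (Dirksen, 2015, Theorem 3.5, with Bernstein's inequality.) Let $\mathcal H\ni0$ be a class of bounded functions, separable in supremum norm. Let $P_n$ be the empirical law of $n$ independent draws from $P$, and let $L\ge1$. With probability at least $1-e^{-L}$,
$$\sup_{h\in\mathcal H}|(P_n-P)h|\le C\sqrt{L/n}\;\gamma_2(\mathcal H,L_2(P))+C(L/n)\,\gamma_1(\mathcal H,\|\cdot\|_\infty).$$

**(F4)** (Nelson, 1973.) For independent standard Gaussian vectors $\xi,\xi'$ and $\rho\in(0,1]$, let $T_\rho F(\xi)=E_{\xi'}F(\rho\xi+\sqrt{1-\rho^2}\,\xi')$. Then $\|T_\rho F\|_2\le\|F\|_{1+\rho^2}$.

Since $\int_0^1\epsilon^{-p}d\epsilon<\infty$, (F1) gives, for every $\mathcal H\subset\mathcal F_0$,
$$\gamma_1(\mathcal H,\|\cdot\|_\infty)\le C,\qquad\gamma_2(\mathcal H,\|\cdot\|_\infty^{1/2})\le C.\tag{3}$$

**Lemma 1.** Let $X_1,\dots,X_k\in[0,1]$ be adapted to a filtration, and let $\mu_s$ be the conditional mean of $X_s$ given the past. For $y>0$, with probability at least $1-e^{-y}$, we have $\sum_s\mu_s\le2\sum_sX_s+2y$.

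*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$. So $\exp\sum_s(\mu_s/2-X_s)$ has mean at most 1. Apply Markov's inequality. ∎

## B A maximal inequality for nested Gaussian optimizers

Fix the pool, and identify functions with their vectors of values on it.

**Lemma 2.** Let $[N]\supset S_1\supset\dots\supset S_k$ be fixed sets, and let $\xi$ be standard Gaussian in $\mathbb R^N$. Let $\varphi_s:\mathbb R^N\to\mathcal F_0$ be measurable and depend only on the coordinates in $S_s$. Suppose that, for some $\beta>0$,
$$\frac1k\sum_{s:\,i\in S_s}E\varphi_s(\xi)_i\le\beta\qquad\text{for every }i\in[N].$$
Then
$$\frac1k\sum_{s=1}^kEZ_\xi\big(\varphi_s(\xi)1_{S_s}\big)\le C\beta^{1-p/2}\sqrt{\log(e+1/\beta)}.$$

*Proof.* Denote the left side by $\bar w$.

**Smoothing.** Put $\rho^{-2}=\log(e+1/\beta)$ and $\psi_s=T_\rho\varphi_s$. Each $\psi_s$ still depends only on the coordinates in $S_s$. By convexity, $F=k^{-1}\sum_s\psi_s(\xi)$ lies in $\mathcal F_0$. Split $F=G+H$, where
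$$G_i=\frac1k\sum_{s:\,i\in S_s}\psi_s(\xi)_i,\qquad H_i=\frac1k\sum_{s:\,i\notin S_s}\psi_s(\xi)_i.$$
The operator $T_\rho$ is self-adjoint and maps $\xi_i$ to $\rho\xi_i$. Hence
$$EZ_\xi(G)=\rho\bar w.\tag{4}$$

**$G$ is small.** The variable $G_i$ is $T_\rho$ applied to a $[0,1]$-valued function with mean at most $\beta$. By (F4),
$$(EG_i^2)^{1/2}\le\beta^{1/(1+\rho^2)}\le e\beta.\tag{5}$$

**$H$ is predictable.** Order the indices so that every $S_s$ is an initial segment. If $i\notin S_s$, then $S_s\subset\{1,\dots,i-1\}$. So $H_i$ is a function of $\xi_1,\dots,\xi_{i-1}$. For each fixed vector $u$ and each $\lambda>0$, integrating one coordinate at a time gives
$$E\exp\Big(\lambda Z_\xi(u-H)-\frac{\lambda^2}2\|u-H\|_N^2\Big)=1.\tag{6}$$

**Chaining.** Take a $\beta$-cover of $\mathcal F_0$ of log-cardinality at most $c_0\beta^{-p}$. Let $\widetilde F$ be a center nearest to $F$. Since $\widetilde F-H=G+(\widetilde F-F)$, (5) gives $E\|\widetilde F-H\|_N^2\le(e+1)^2\beta^2$.

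Sum (6) over the cover and apply Jensen's inequality. With $\lambda=\beta^{-1-p/2}$, this yields
$$EZ_\xi(\widetilde F-H)\le\frac{c_0\beta^{-p}}\lambda+\frac\lambda2(e+1)^2\beta^2\le C\beta^{1-p/2}.$$
The remainder $F-\widetilde F$ lies in $\{u\in\mathcal F_0-\mathcal F_0:\|u\|_\infty\le\beta\}$. By (F1) and (F2),
$$EZ_\xi(F-\widetilde F)\le C\int_0^{2\beta}\epsilon^{-p/2}d\epsilon\le C\beta^{1-p/2}.$$
Adding the two bounds gives $EZ_\xi(G)\le C\beta^{1-p/2}$. Now use (4). ∎

## C Analysis of the exploration policy search

### C.1 Optimizing over the candidate set

**Lemma 3.** Let $\mathcal G$ be as in Theorem 2 and let $\Lambda$ be a linear form. A deterministic procedure with at most $j+3$ unconstrained calls finds $f\in\mathcal G$ with $\Lambda(f)\ge\max_{\mathcal G}\Lambda-2^{-j}(1+|\Lambda|)$.

*Proof.* One call gives a maximizer $\widehat f$ of $\widehat{\mathcal V}$. Put $r(f)=\widehat{\mathcal V}(\widehat f)-\widehat{\mathcal V}(f)$, so that $\mathcal G=\{r\le\eta\}$. Let $f^\lambda$ be the oracle's answer to $\Lambda+\lambda\widehat{\mathcal V}$. If $f^0\in\mathcal G$, return it.

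Comparing $f^\lambda$ with $\widehat f$ shows that $\lambda r(f^\lambda)\le|\Lambda|$. So $f^\lambda\in\mathcal G$ for $\lambda=(1+|\Lambda|)/\eta$. After $j$ bisections we have $\lambda_1<\lambda_2$ with $\lambda_2-\lambda_1=2^{-j}(1+|\Lambda|)/\eta$ and $r_1>\eta\ge r_2$, where $r_i=r(f^{\lambda_i})$.

Return $f=\theta f^{\lambda_1}+(1-\theta)f^{\lambda_2}$, with $\theta$ chosen so that $r(f)=\eta$. Every $f'\in\mathcal G$ satisfies $\Lambda(f')\le\Lambda(f^{\lambda_i})-\lambda_i(r_i-\eta)$ for $i=1,2$. Averaging with weights $\theta$ and $1-\theta$ gives
$$\Lambda(f')\le\Lambda(f)+(\lambda_2-\lambda_1)(1-\theta)(\eta-r_2)\le\Lambda(f)+2^{-j}(1+|\Lambda|).\qquad∎$$

With our choice of $j$, the error is at most 1 in a coverage step. In a random-label step its conditional mean is at most $\delta$, because $E|\Lambda|\le\sqrt N$.

### C.2 Most steps are dominated by their predecessors

Let $f_1,\dots,f_k\in\mathcal F$ and $U_s=\sum_{r<s}f_r$. Call step $s$ *novel* if $f_s(x_i)>U_s(x_i)+k\delta$ at some pool point.

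**Lemma 4.** Every such sequence has at most $3c_0\delta^{-p}$ novel steps.

*Proof.* Let $I$ be the set of novel steps. For each $J\subset I$, the function $k^{-1}\sum_{s\in J}f_s$ lies in $\mathcal F_0$.

Take $J\ne J'$, and let $s$ be the largest element of their symmetric difference. At a point $x_i$ witnessing that $s$ is novel, the two functions differ by at least $(f_s(x_i)-U_s(x_i))/k>\delta$. Therefore $2^{|I|}\le\mathcal N(\delta/2,\mathcal F_0)$. Finally, $2^p/\log2\le3$. ∎

### C.3 The coverage steps

Put $z_s=\delta+U'_s/k$. If step $s$ of the sequence $(f'_s)$ is not novel, then $f'_s/k\le z_s$ on the pool. Since $\log(1+y)\ge y/2$ on $[0,1]$,
$$\widehat\nu(\log z_{s+1})-\widehat\nu(\log z_s)\ge\frac1{2k}\widehat\nu(f'_s/z_s).$$
The left sides are nonnegative for all $s$ and sum to at most $\log(1+1/\delta)$. By Lemma 4, at least $k/2$ steps are not novel. So some $s$ has $\widehat\nu(f'_s/z_s)\le4\log(1+1/\delta)$.

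The policy $f'_s$ is a maximizer up to error 1, and $z_s\le2(\delta+g)$. Hence
$$\sup_{f\in\mathcal G}\widehat\nu\Big(\frac f{\delta+g}\Big)\le8\log(1+1/\delta)+2\le CL.\tag{7}$$

### C.4 The random-label steps

Condition on the pool, and identify each $S_s$ with the set of indices of the pool points in it. Define
$$\Omega_s(\xi)=\sup_{f\in\mathcal G\cup\{0\}}Z_\xi(f1_{S_s}),\qquad w_s=E_\xi\Omega_s(\xi).$$
The sets $S_s$ decrease, so Jensen's inequality gives $w_1\ge\dots\ge w_{k+1}$.

**Lemma 5.** With probability at least $1-2e^{-L}$, we have $w_{k+1}\le CL^{3/2}\sigma$.

*Proof.* Given the history before step $s$, let $\Phi_s(\xi)$ be the policy that the step would return on noise $\xi$. The queries involve only the coordinates of $\xi$ in $S_s$, so $\Phi_s$ depends only on those.

Put $\varphi_s(\xi)=\Phi_s(\xi)$ if this step would not be novel and $Z_\xi(\Phi_s(\xi)1_{S_s})\ge0$. Put $\varphi_s(\xi)=0$ otherwise. Let $\pi_s$ be the conditional probability that step $s$ is novel.

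**Novel steps are unlikely.** By Lemmas 1 and 4, with probability at least $1-e^{-L}$,
$$\sum_s\pi_s\le6c_0\delta^{-p}+2L\le k/64.$$
On this event, at least $k/2$ steps have $\pi_s\le1/32$.

**Those steps keep half the width.** Let $v=\sup_{f\in\mathcal G}\|f1_{S_s}\|_N$. The function $\Omega_s$ is $v$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}\Omega_s\le v^2$. The supremum includes $0$, so $w_s\ge v/\sqrt{2\pi}$. Hence $E_\xi\Omega_s^2\le8w_s^2$.

By Cauchy–Schwarz and the error bound following Lemma 3,
$$E_\xi Z_\xi(\varphi_s(\xi)1_{S_s})\ge w_s-\sqrt{8\pi_s}\,w_s-\delta.$$
The right side is at least $w_{k+1}/2-\delta$ when $\pi_s\le1/32$. The left side is always nonnegative. Therefore
$$\frac1k\sum_sE_\xi Z_\xi(\varphi_s(\xi)1_{S_s})\ge\frac{w_{k+1}}4-\frac\delta2.\tag{8}$$

**The pointwise means are small.** Fix $i$ and put
$$X_s=1\{i\in S_s\}\,\frac{\varphi_s(\xi^s)_i}{2k\delta}.$$
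A step that is not novel has $f_s\le U_s+k\delta\le2k\delta$ on $S_s$, so $X_s\in[0,1]$.

Let $s^*\le k$ be the last step with $i\in S_{s^*}$. The terms before $s^*$ sum to at most $U_{s^*}(x_i)/(2k\delta)\le1/2$. Thus $\sum_sX_s\le3/2$.

Apply Lemma 1 with $y=4L$, and take a union bound over the $N\le e^{3L}$ indices. With probability at least $1-e^{-L}$,
$$\frac1k\sum_{s:\,i\in S_s}E_\xi\varphi_s(\xi)_i\le2\delta(3+8L)\le22L\delta\qquad\text{for all }i.\tag{9}$$

**End of the proof.** Fix a run on which (8) and (9) hold. The sets $S_s$ and the maps $\varphi_s$ are now fixed, and $\xi$ is only a variable of integration in both displays. Lemma 2 with $\beta=22L\delta$ bounds the left side of (8) by $CL^{3/2}\sigma$. Since $\delta\le\sigma$, the claim follows. ∎

### C.5 From the pool to the population

The policy $g$ depends on the pool, so we need bounds that are uniform in $g$.

**Lemma 6.** With probability at least $1-2e^{-L}$, for all $f,g\in\mathcal F_0$ and all $u\in\mathcal F_0-\mathcal F_0$,
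$$\nu\Big(\frac f{\delta+g}\Big)\le8\,\widehat\nu\Big(\frac f{\delta+g}\Big)+CL,\tag{10}$$
$$\|u1_{\{g\le\delta/4\}}\|_\nu\le\sqrt2\,\|u1_{\{g\le\delta/2\}}\|_N+C\sigma\sqrt{L\|u\|_\infty}.\tag{11}$$

*Proof.* Let $\mathcal C\subset\mathcal F_0$ be a $\delta/8$-cover with $\log|\mathcal C|\le C\delta^{-p}$. Write $\widetilde f,\widetilde g$ for the centers nearest to $f,g$.

**Proof of (10).** The ratio $\varrho=(\delta+\widetilde f)/(\delta+\widetilde g)$ is at most $2/\delta$, and is within a factor 2 of $(\delta+f)/(\delta+g)$. Apply Lemma 1 to $\delta\varrho/2$, with a union bound over $\mathcal C^2$. With probability at least $1-e^{-L}$, all these ratios satisfy
$$\nu(\varrho)\le2\widehat\nu(\varrho)+\frac{C(L+\delta^{-p})}{\delta N}\le2\widehat\nu(\varrho)+CL.$$
This implies (10).

**Proof of (11).** The set $\widetilde S=\{\widetilde g\le3\delta/8\}$ satisfies $\{g\le\delta/4\}\subset\widetilde S\subset\{g\le\delta/2\}$.

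For $l\ge0$ put $r_l=\sigma2^{-l/2}$. Cover $\{u\in\mathcal F_0-\mathcal F_0:\|u\|_\infty\le2^{-l}\}$ at radius $r_l$, with centers in that set. The log-cardinality is at most $Cr_l^{-p}\le C2^l\delta^{-p}$.

Apply Lemma 1 to $4^l\widetilde u^21_{\widetilde S}$ for every center $\widetilde u$ and every $\widetilde g\in\mathcal C$, allowing total failure probability $e^{-L-l-1}$ at level $l$. With probability at least $1-e^{-L}$, for all $l$, $\widetilde u$ and $\widetilde g$,
$$\|\widetilde u1_{\widetilde S}\|_\nu^2\le2\|\widetilde u1_{\widetilde S}\|_N^2+\frac{C4^{-l}(L+2^l\delta^{-p})}N\le2\|\widetilde u1_{\widetilde S}\|_N^2+CLr_l^2.$$
Given $u\ne0$, choose $l$ with $2^{-l-1}<\|u\|_\infty\le2^{-l}$. Replacing $u$ by its center changes either norm by at most $r_l\le\sigma\sqrt{2\|u\|_\infty}$. This gives (11). ∎

*Proof of Theorem 2.* The number of calls is at most $2k(j+3)\le CL(\delta^{-p}+L)$. The policy $g$ is an average of elements of the convex set $\mathcal G$. Inequality (1) follows from (7) and (10).

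For (2), let $\widehat d(f,f')=\|(f-f')1_{S_{k+1}}\|_N$. Since $\{g\le\delta/2\}\subset S_{k+1}$, (11) gives
$$d_S\le\sqrt2\,\widehat d+C\sigma\sqrt L\,\|\cdot\|_\infty^{1/2}.$$
By (F2) and Lemma 5, $\gamma_2(\mathcal G\cup\{0\},\widehat d)\le CL^{3/2}\sigma$. Now apply (F1) and (3). ∎

## D Regret analysis

We prove Theorem 1. We analyze the phases on an unlimited stream of rounds. Our bound on the cost of each round is nonnegative, so stopping at time $T$ can only lower the total bound.

There are at most $1+\frac12\log_2T$ phases with $\eta>\eta_*$. In each of them,
$$T^{-1/2}\le\eta\le\delta\le1,\qquad\delta^{-p}\le M,\qquad\sigma^2\ge\eta.$$
So Theorem 2 applies conditionally on the earlier phases, and it gives the stated number of calls.

**Estimation error.** Fix a phase. Condition on everything before step 4, and suppose that (1) and (2) hold. The two sums in $\widehat{\mathcal V}_{e+1}(f)$ are averages of i.i.d. terms, and their means add up to $\mathcal V(f)$. We apply (F3) to each sum, with index set $\mathcal G_e\cup\{0\}$.

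For the first sum, the $L_2$ and supremum distances are at most $Kd_S(f,f')$ and $K\|f-f'\|_\infty$. By (2) and (3), its uniform error is at most
$$C\Big(\frac{L^2\sigma}{\sqrt n}+\frac Ln\Big).$$

For the second sum, note that $g>\delta/4$ on $S^c$. The supremum distance is therefore at most $4\|f-f'\|_\infty/\delta$. By (1), the squared $L_2$ distance is at most
$$K\nu\Big(\frac{(f-f')^2}g1_{S^c}\Big)\le5K\|f-f'\|_\infty\,\nu\Big(\frac{f+f'}{\delta+g}\Big)\le CL\|f-f'\|_\infty.$$
By (3), its uniform error is at most
$$C\Big(\frac L{\sqrt{n'}}+\frac L{\delta n'}\Big).$$

Substitute $n$ and $n'$, and use $\sigma^2\ge\eta$ and $\delta\ge\eta$. If $C_1$ is large enough, then with probability at least $1-6e^{-L}$,
$$\sup_{f\in\mathcal G_e}|\widehat{\mathcal V}_{e+1}(f)-\mathcal V(f)|\le\eta_e/32.\tag{12}$$

**The candidate sets.** Suppose (12) holds in every phase, and put $\Delta(f)=\mathcal V(f^*)-\mathcal V(f)$. We show by induction that
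$$\{f\in\mathcal F:\Delta(f)\le\eta_e/2\}\subset\mathcal G_e\subset\{f\in\mathcal F:\Delta(f)\le2\eta_e\}.\tag{13}$$
This holds for $e=0$, where $\mathcal G_0=\mathcal F$. Assume it for $e$. Put $\eta'=\eta_{e+1}$ and $\widehat\Delta(f)=\widehat{\mathcal V}_{e+1}(f^*)-\widehat{\mathcal V}_{e+1}(f)$.

If $\Delta(f)\le\eta'$, then $f$ and $f^*$ lie in $\mathcal G_e$, so $|\widehat\Delta(f)-\Delta(f)|\le\eta'/8$. If $\Delta(f)>\eta'$, apply this bound to $f^*+(\eta'/\Delta(f))(f-f^*)\in\mathcal F$ and rescale. In both cases,
$$|\widehat\Delta(f)-\Delta(f)|\le\tfrac18\max\{\eta',\Delta(f)\}.$$
In particular, $\min_{\mathcal F}\widehat\Delta\in[-\eta'/8,0]$. The quantity $\widehat\Delta(f)-\min_{\mathcal F}\widehat\Delta$ is thus at most $3\eta'/4$ when $\Delta(f)\le\eta'/2$. It exceeds $\eta'$ when $\Delta(f)>2\eta'$. This proves (13) for $e+1$.

**Summing the costs.** In conditional expectation, a uniform round costs at most 1. By (13), any other round of phase $e$ costs at most $2\eta_e$. Put $v=M^{-(2-p)/p}$, so that $\delta^{2-p}\le v+\eta_e$. Phase $e$ then costs at most
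$$n+2\eta_e(N+n')\le CL^4(v\eta_e^{-2}+\eta_e^{-1}).$$
The sum over phases with $\eta_e>\eta_*$ is at most $CL^4(v\eta_*^{-2}+\eta_*^{-1})\le CT\eta_*$. The remaining rounds cost at most $2T\eta_*$.

By the Azuma–Hoeffding inequality, the realized regret exceeds the sum of its conditional means by at most $\sqrt{TL}$, with probability at least $1-e^{-L}$. The total failure probability is at most $(6T+1)e^{-L}\le\alpha$. ∎

## E Proof of the lower bound

### E.1 Proof of Proposition 1

Put $R_0=(T^2h^2/m)^{1/3}$ and $R=R_0/1000$.

Suppose first that $R<10\sqrt T$. Let every reward be a fair coin. The regret is then $T/2$ minus a binomial variable. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt T/8$ with probability at least $1/10$. This proves the claim in this case.

From now on $R\ge10\sqrt T$. This implies $m\le\sqrt T\le R/10$ and $Th=\sqrt m\,R_0^{3/2}\ge1000R$. Suppose, for a contradiction, that $P(\mathrm{Reg}_T\ge R)<1/10$ on every instance below.

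**The instances.** Contexts are uniform. Action 2 pays a fair coin, and actions above 2 pay 0. In environment 0, action 1 pays 0 on label 0 and a fair coin on all other labels. Environment $j\in[m]$ is the same, except that action 1 has mean reward $1/2+\tau$ on label $j$. Here
$$\ell=\lfloor64R/m\rfloor,\qquad\tau=\frac1{4\sqrt\ell}.$$

Draw the labels of the cells independently. Label 0 has probability $1/2$, and each other label has probability $1/(2m)$. Let $\mathbb P_j$ be the law of the run in environment $j$, averaged over the labels.

Use enough cells that each of the following events has probability at least $0.99$:

- the $T$ contexts fall in distinct cells;
- every nonzero label occupies volume at least $1/(4m)$.

Let $N_j$ count the rounds in which action 1 is played on label $j$. Let $D$ be the sum of the rewards minus their conditional means given labels, contexts and actions. Chebyshev's inequality gives $|D|\le5\sqrt T\le R/2$ with probability at least $0.99$ in every environment.

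**The oracle reveals few labels.** A call with $q$ constraints returns a vertex of the polytope defined by $\theta\ge0$, $\sum_j\theta_j\le1$ and those constraints. Such a vertex has at most $q+1$ nonzero coordinates. So the union $\widehat J$ of the supports of all answers has size at most $B=m/8$.

For a fixed $J\subset[m]$, define the *$J$-run* as follows. It uses the same labels, contexts and randomness as the true run, but its oracle also imposes $\theta_j=0$ for all $j\notin J$. Its oracle answers depend on $\kappa$ only through the sets $\kappa^{-1}(j)$, $j\in J$.

The $\widehat J$-run coincides with the true run, by induction over the calls. Indeed, an infeasible query stays infeasible, and the lexicographically smallest optimum of a feasible query stays available.

**Testing unrevealed labels is costly.** Work under $\mathbb P_0$, and fix $J$. Condition on the algorithm's random seed, on the sets $\kappa^{-1}(j)$ for $j\in J$, and on a sequence of contexts in distinct cells.

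Consider a round of the $J$-run in which action 1 is played at a context whose label is not in $J$. Given the labels and rewards of the earlier rounds, that label is 0 with probability at least $1/2$. Hence, with the counts taken in the $J$-run,
$$\Xi_J=(3/2)^{\sum_{j\in[m]\setminus J}N_j}\,(1/2)^{N_0}$$
is the final value of a nonnegative supermartingale started at 1. By Markov's inequality and a union bound, the probability that the cells are distinct and $\max_J\Xi_J>100\cdot2^m$ is at most $0.01$.

Every policy in the class has value $1/2$ in environment 0, so $\mathrm{Reg}_T\ge N_0/2-D$. Intersect four events: $\mathrm{Reg}_T<R$, $|D|\le R/2$, distinct cells, and $\max_J\Xi_J\le100\cdot2^m$. The intersection has $\mathbb P_0$-probability at least $0.87$. On it $N_0\le3R$, and taking $J=\widehat J$ gives
$$\sum_{j\in[m]\setminus\widehat J}N_j\le2(N_0+m+7)\le8R.$$
So at most $m/8$ nonzero labels outside $\widehat J$ have $N_j>\ell$. Consequently at least $3m/4$ labels $j\in[m]$ have $N_j\le\ell$. By averaging, some fixed $j\in[m]$ satisfies
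$$\mathbb P_0(N_j\le\ell)\ge0.65.$$

**Change of measure.** Generate the successive rewards of action 1 on label $j$ from an i.i.d. list. The laws $\mathbb P_0$ and $\mathbb P_j$ differ only in this list. The event $\{N_j\le\ell\}$ depends on the list only through its first $\ell$ entries.

Each entry contributes Kullback–Leibler divergence at most $4\tau^2$. Pinsker's inequality gives
$$\mathbb P_j(N_j\le\ell)\ge0.65-\sqrt{2\ell\tau^2}\ge0.29.$$

When label $j$ has volume at least $1/(4m)$, the policy $f_{e_j}$ has value at least $1/2+h\tau/(4m)$ in environment $j$. Also $\ell\le64R/m\le Th/(8m)$. So, with $\mathbb P_j$-probability at least $0.27$,
$$\mathrm{Reg}_T\ge\tau\Big(\frac{Th}{4m}-\ell\Big)-\frac R2\ge\frac{Th}{256\sqrt{mR}}-\frac R2=\Big(\frac{1000^{3/2}}{256}-\frac12\Big)R\ge R.$$
Some fixed labeling does at least as badly as the average over labelings. This contradicts our supposition. ∎

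### E.2 Proof of Theorem 3

The class $\mathcal F_{\kappa,h}$ is convex and compact. To cover it at radius $\epsilon\le h$, round each $\theta_j$ down to a multiple of $\epsilon/h$. With $r=\lfloor h/\epsilon\rfloor$, this leaves at most $\binom{m+r}r$ policies.

For $a\in(0,1)$ we have $\log(1+y)\le y^a/a$. Using this with $a=1-p$ and with $a=p$,
$$\log\binom{m+r}r\le r\log\Big(1+\frac mr\Big)+m\log\Big(1+\frac rm\Big)\le\frac{m^{1-p}h^p}{p(1-p)}\,\epsilon^{-p}.$$
For $\epsilon>h$, one ball suffices. Assumption 1 therefore holds with
$$h=\min\big\{1,(cp(1-p))^{1/p}\big\}\,m^{1-1/p}.$$
With this height and $m=8B$, the quantity $(T^2h^2/m)^{1/3}$ is a constant multiple of $T^{2/3}B^{-(2-p)/(3p)}$. Proposition 1 completes the proof. ∎
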